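\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\pred}{\mathrm{p}}
\newcommand{\argmin}{\operatorname*{arg\,min}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Information Limits of Safety Filters for Newton-Based\\ Extremum Seeking on Static Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how much a safety filter must be told about the objective when it is combined with Newton-based extremum seeking. The objective is strongly convex on $\R^n$, $n\ge2$, with condition number at most $\kappa$, the barrier is concave, and the optimizer is strictly safe. The filter is memoryless and continuous in the barrier data. It receives the Newton input and $r$ further continuous signals about the objective, all computed from exact derivatives. The least $r$ for which some filter has no safe equilibrium other than the optimizer is $0$ if $\kappa\le3+2\sqrt2$. For larger $\kappa$ it is $n$, except in dimensions $2$, $4$, and $8$, where it is $n-1$. The lower bound uses only half-spaces and rests on the Hopf invariant one theorem. Changing the nominal law helps little: for $r\le n-2$, the smallest residual condition number, in a sector sense, that a continuous law can achieve without undesired equilibria is exactly $\max\{1,(\kappa-1)^2/(4\kappa)\}$. The same threshold governs the relaxed quadratic program proposed by Ghaffari and Oliveira for delayed measurements. For linear gains, inactive rate bounds, and a large enough barrier gain, the relaxation term can be removed from its ultimate bound below the threshold. Above it, the program can have exponentially stable undesired equilibria, and its worst-case error with exact data is determined within a factor of four.
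\end{abstract}

\section{Introduction}

Newton-based extremum seeking (ES) estimates the gradient $G$ and the Hessian $H$ of an unknown map and steers the parameter along $-H^{-1}G$ \cite{GKN}. On a quadratic map, the averaged parameter then travels straight to the optimizer, and all its components converge at one assigned rate. Predictors extend the method to delayed measurements \cite{OKT}.

Safety is usually added by a filter that corrects the nominal input so as to satisfy a control barrier function (CBF) inequality, often together with a relaxed control Lyapunov function (CLF) inequality in a quadratic program (QP) \cite{Ames}. For a gradient input on a convex problem, the CBF filter preserves convergence \cite{AC}. For a Newton input the situation is less clear. Williams, Krsti\'c, and Scheinker restrict their Newton-based safe scheme to a single parameter \cite[Sec.~6]{WKS}. Ghaffari and Oliveira \cite{GO} treat several parameters and a delay by means of a CLF--CBF QP, called safe Newton-based ES (SANES). Their Theorem~3 gives
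\begin{equation}\label{eq:GO}
\limsup_{t\to\infty}\|\theta(t)-\theta^*\|\le
\frac{\varepsilon_G+\sqrt{\gamma^{-1}(\mu_{\rm clf}+\bar\delta)}}{m_2}+\|a\|.
\end{equation}
Here $\varepsilon_G$ is the gradient prediction error, $m_2$ the strong convexity constant, $a$ the dither amplitude, $\gamma$ the CLF rate, and $\mu_{\rm clf}$ a design margin. The number $\bar\delta$ is an asymptotic bound on the CLF relaxation, and it is not estimated.

Filters are known to create undesired equilibria \cite{RAT}, even on convex safe sets \cite{MCDC}. These equilibria do not depend on the choice of CBF \cite{CMCD}, and they have been characterized for linear systems with affine barriers \cite{MMA}. In optimization, it is classical that the Euclidean projection of a Newton step need not give descent \cite{Bert,GB}. All these results concern particular filters. Topological conditions such as those of \cite{KK,SA} apply to general controllers, but they give no obstruction for an integrator on a convex set, where the filtered gradient flow succeeds.

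Two questions therefore arise from \eqref{eq:GO}. The first is whether $\bar\delta$ can be removed in the most favorable case, that of a convex safe set with the optimizer in its interior. The second concerns the architecture. Besides the Newton input, the SANES QP is handed the $n$ components of $G$, and one may ask whether a better filter could work with less. No lower bound of this kind appears to be known. The contributions are the following.

\begin{enumerate}
\item[\textbf{(a)}] \emph{The exact amount of information that a filter needs.}

Among memoryless filters that are continuous in the barrier data, the least number of continuous side signals that excludes undesired equilibria of the Newton law is $0$ for $\kappa\le3+2\sqrt2$. For larger $\kappa$ it is $n-1$ if $n\in\{2,4,8\}$ and $n$ otherwise (Theorem~\ref{thm:signals}). Outside these three dimensions, the $n$ signals used in \cite{GO} cannot then be reduced.

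\item[\textbf{(b)}] \emph{The exact price of withholding this information.}

With at most $n-2$ side signals and the same class of filters, a continuous nominal law that avoids undesired equilibria can reduce the condition number from $\kappa$ to $\max\{1,(\kappa-1)^2/(4\kappa)\}$, and no further (Theorem~\ref{thm:spread}). For large $\kappa$, the Hessian is thus worth only a factor of about four in conditioning.

\item[\textbf{(c)}] \emph{The true size of the relaxation term in \eqref{eq:GO}.}

For linear gains, inactive rate bounds, and a large enough barrier gain, the terms $\bar\delta$ and $\mu_{\rm clf}$ can be removed when $\kappa<3+2\sqrt2$, at the cost of a $\kappa$-dependent factor on $\varepsilon_G$. When $\kappa>3+2\sqrt2$, the worst-case error with exact data lies between $R/4$ and $R$ for an explicit $R>0$. The trap responsible for it persists under any delay if prediction errors and margins are small (Theorem~\ref{thm:sanes}).
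\end{enumerate}

Several tools are borrowed. The number $3+2\sqrt2$ comes from Strang's criterion for positivity of the Jordan product of two matrices \cite{Strang}. Measuring information by the dimension of a continuous message goes back to \cite{MR}, and the Borsuk--Ulam theorem is used against continuous encoders in \cite{DHM}. Exceptional dimensions of Hopf type also occur in motion planning \cite{FTY}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:filters} proves the two results that hold for all filters, and Section~\ref{sec:sanes} analyzes the SANES QP. An explicit planar example is given in Section~\ref{sec:case}, followed by conclusions in Section~\ref{sec:concl}.

\section{Problem Statement and Assumptions}\label{sec:problem}

\subsection{Preliminary Definitions and Notation}

Throughout, $n\ge2$, $0<m_2<M_2$, $\kappa:=M_2/m_2$, and $\kappa_0:=3+2\sqrt2$. The set of symmetric matrices with spectrum in $[m_2,M_2]$ is denoted by $\cH$, and the set with spectrum in $(m_2,M_2)$ by $\cH^\circ$. The angle $\angle(x,y)\in[0,\pi]$ between nonzero vectors satisfies the triangle inequality. For $c\ge1$, let
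\begin{equation}
\tau(c):=\arctan\frac1{\sqrt c},\qquad
\varphi(c):=\frac\pi2-2\tau(c)=\arcsin\frac{c-1}{c+1},\qquad
\psi:=\frac\pi2-\varphi(\kappa)=2\tau(\kappa).
\end{equation}
If $A$ is symmetric with spectrum in $[\lambda,c\lambda]$, $\lambda>0$, and $\bar\lambda=\lambda(1+c)/2$, then $\|Ax-\bar\lambda x\|\le\frac{c-1}{c+1}\bar\lambda\|x\|$. This gives the Kantorovich bound
\begin{equation}\label{eq:kant}
\angle(x,Ax)\le\varphi(c).
\end{equation}
For a unit vector $v$ and $c>1$, let $T_c(v):=I+(c-1)vv^\top$. If $\angle(x,v)<\pi/2$, this matrix turns $x$ toward $v$ in their common plane and divides $\tan\angle(x,v)$ by $c$. Hence
\begin{equation}\label{eq:focus}
\angle(x,v)\le\frac\pi2-\tau(c)\quad\Longrightarrow\quad\angle\bigl(T_c(v)x,v\bigr)\le\tau(c).
\end{equation}
In the case of equality, for orthonormal $f$ and $e$,
\begin{equation}\label{eq:turn}
v=\sin\tau(c)\,f+\cos\tau(c)\,e\quad\Longrightarrow\quad
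\frac{T_c(v)f}{\|T_c(v)f\|}=\cos\varphi(c)\,f+\sin\varphi(c)\,e.
\end{equation}

Besides Brouwer's fixed-point theorem, two topological facts are used. All maps in them are continuous.
\begin{itemize}
\item[(T1)] Every map $\Sph^j\to\R^i$ with $i\le j$ takes equal values at some pair of antipodal points. Every odd map $\Sph^j\to\Sph^j$ has odd degree \cite[Sec.~2.B]{Hatcher}.
\item[(T2)] If a map $\Sph^{n-1}\times\Sph^{n-1}\to\Sph^{n-1}$ has degrees $d_1$ and $d_2$ in its two arguments, then some map $\Sph^{2n-1}\to\Sph^n$ has Hopf invariant $\pm d_1d_2$ \cite[Ch.~I, Sec.~5]{SE}. For $n\ge2$, an odd Hopf invariant occurs only if $n\in\{2,4,8\}$ \cite{Adams}.
\end{itemize}

\subsection{Static Maps and Safety Constraint}

In the setting of \cite{GO}, the controller measures $\ell(\theta(t-D))$ and $h(\theta(t-D))$. The parameter is $\theta=\hat\theta+S$, where $S_i=a_i\sin(\omega_it)$ is the dither and $\dot{\hat\theta}=u$. The safe set is $\{h\ge0\}$.

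\begin{assumption}\label{as:l}
The objective satisfies $\ell\in C^3(\R^n)$ and $\nabla^2\ell(\theta)\in\cH$ for all $\theta$. Its minimizer is $\theta^*$.
\end{assumption}

\begin{assumption}\label{as:h}
The barrier $h\in C^3(\R^n)$ is concave, and $h^*:=h(\theta^*)>0$.
\end{assumption}

A pair $(\ell,h)$ with these properties is called \emph{admissible}. On any ball centered at $\theta^*$, it meets Assumptions~1 and~2 of \cite{GO}. As there, the third derivatives are bounded on the ball, but the bound is not prescribed.

Write $x=\theta-\theta^*$, $L=\ell-\ell(\theta^*)$, $G=\nabla\ell$, $H=\nabla^2\ell$, and $G_h=\nabla h$. Averaging the Hessian along $[\theta^*,\theta]$ gives $G=\bar Hx$ with $\bar H\in\cH$. Therefore
\begin{equation}\label{eq:basic}
\angle(x,G)\le\frac\pi2-\psi,\qquad G^\top x\ge m_2\|x\|^2,\qquad \frac{m_2}2\|x\|^2\le L\le G^\top x,
\end{equation}
while the concavity of $h$ gives
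\begin{equation}\label{eq:concave}
G_h^\top x\le h-h^*.
\end{equation}

\subsection{Nominal Law, Side Signals, and Safety Filter}

The limits of the architecture are studied in the ideal loop that ES approximates, with exact derivatives and $S=0$, $D=0$:
\begin{equation}\label{eq:loop}
\dot\theta=u=\Phi\bigl(w,s,h(\theta),G_h(\theta)\bigr),\qquad w=w(G,H)\in\R^n,\qquad s=s(G,H)\in\R^r.
\end{equation}
The \emph{nominal law} $w$ and the \emph{side signals} $s$ are continuous on $\R^n\times\cH$ and do not involve the barrier. The \emph{message} $(w,s)$ is all that the filter $\Phi$ learns about the objective. The Newton law is $w=-kH^{-1}G$ with $k>0$. A CBF filter has $r=0$, whereas the SANES QP has $s=G$ and $r=n$.

\begin{assumption}\label{as:filter}
For each fixed message $(w,s)$:
{\bf(i)} $\Phi(w,s,z,\nu)$ is continuous in $(z,\nu)\in[0,\infty)\times\Sph^{n-1}$;
{\bf(ii)} $\nu^\top\Phi(w,s,0,\nu)\ge0$ for all $\nu\in\Sph^{n-1}$; and
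{\bf(iii)} there is $\bar z>0$ such that $\Phi(w,s,\bar z,\nu)$ does not depend on $\nu\in\Sph^{n-1}$.
\end{assumption}

Condition (ii) forbids crossing a wall. Condition (iii) holds for any filter that ignores a sufficiently distant wall. The filter need not be a QP, need not be minimally invasive, and need not be continuous in the message. In what follows, a \emph{filter} is any map satisfying Assumption~\ref{as:filter}.

A \emph{deadlock} is a safe point $\theta\ne\theta^*$ at which $u=0$. The design $(w,s,\Phi)$ is \emph{deadlock-free} if no admissible pair has a deadlock. This is necessary for convergence from all safe initial conditions.

\section{Delay-Free Safety Filters}\label{sec:filters}

\subsection{Construction of Deadlocks}

The construction has three steps: a wall that stops a given message, an objective with prescribed local data and a prescribed minimizer, and a condition under which the two are compatible.

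Fix a message $(w,s)$. On the closed unit ball, define
\[
Y(y):=\Phi\bigl(w,s,\bar z(1-\|y\|),y/\|y\|\bigr),\qquad y\ne0,
\]
and let $Y(0)$ be the common value in Assumption~\ref{as:filter}(iii). Then $Y$ is continuous, and $y^\top Y(y)\ge0$ on the unit sphere. If $Y$ had no zero, the map $-Y/\|Y\|$ would have a fixed point $y$. This point would lie on the sphere and satisfy $y^\top Y(y)<0$, which is impossible. Thus, for every message, there are $z\ge0$ and $\nu\in\Sph^{n-1}$ with
\begin{equation}\label{eq:stall}
\Phi(w,s,z,\nu)=0.
\end{equation}
This adapts the familiar argument that forces an equilibrium behind a spherical obstacle \cite{KR}.

Next, fix a point $\theta_0$, matrices $A,H\in\cH^\circ$, and a vector $x\ne0$. Put $G=Ax$ and $\xi=\theta-\theta_0$. Let $\zeta_0:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $0<\epsilon\le1$, let $\zeta(\xi)=\zeta_0\bigl(\epsilon\log(\|x\|/\|\xi\|)\bigr)$, with $\zeta(0)=1$, and define
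\begin{equation}\label{eq:glue}
\ell(\theta):=G^\top\xi+\tfrac12\xi^\top A\xi+\tfrac12\zeta(\xi)\,\xi^\top(H-A)\xi.
\end{equation}
There is a constant $C$ with $\|\nabla\zeta\|\le C\epsilon/\|\xi\|$ and $\|\nabla^2\zeta\|\le C\epsilon/\|\xi\|^2$. Hence $\nabla^2\ell=(1-\zeta)A+\zeta H+O(\epsilon)$ uniformly on $\R^n$. The segment from $A$ to $H$ is a compact subset of $\cH^\circ$, so $\ell$ satisfies Assumption~\ref{as:l} for small $\epsilon$. Since $\zeta=0$ near $\xi=-x$, the minimizer is $\theta^*=\theta_0-x$. Since $\zeta=1$ near $\xi=0$, the map is quadratic near $\theta_0$, with gradient $G$ and Hessian $H$ at $\theta_0$.

\begin{proposition}\label{prop:collision}
Let $G_\pm\ne0$ and $H_\pm\in\cH^\circ$. If $(G_+,H_+)$ and $(G_-,H_-)$ produce the same message and $\angle(G_+,G_-)>2\psi$, then every filter has a deadlock for some admissible pair with $\ell\in C^\infty$ and $h$ affine.
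\end{proposition}

\begin{proof}
Take $(z,\nu)$ from \eqref{eq:stall} for the common message. One of the two pairs, say $(G,H)$, satisfies $\angle(G,\nu)>\psi$. Since $\psi+\varphi(\kappa)=\pi/2$, there is a unit vector $d$ with $\nu^\top d<0$ and $0<\angle(d,G)<\varphi(\kappa)$. Indeed, if $\nu^\top G<0$, any direction close to $G$ will do. Otherwise, turn $G$ away from $\nu$ by slightly less than $\varphi(\kappa)$.

Write $\angle(d,G)=\varphi(c)$ with $1<c<\kappa$. By \eqref{eq:turn}, some matrix $T_c(v)$ maps $d$ to a positive multiple of $G$. For $m_2<\lambda<M_2/c$, the matrix $A=\lambda T_c(v)$ belongs to $\cH^\circ$, and $x=A^{-1}G$ is a positive multiple of $d$. Define $\ell$ by \eqref{eq:glue} and put $h(\theta)=z+\nu^\top(\theta-\theta_0)$. Then $h^*=z-\nu^\top x>0$, the point $\theta_0$ is safe, and $u=0$ there.
\end{proof}

\begin{remark}\label{rem:scope}
In this proof $\theta_0$ is fixed, $\ell(\theta_0)=0$, all derivatives of $\ell$ of order three or more vanish at $\theta_0$, and $h$ is determined by $(z,\nu)$. The lower bounds below therefore remain valid if the message also uses the position, the value of $\ell$, and its higher derivatives. They also remain valid if the filter knows the position and the entire barrier, provided that Assumption~\ref{as:filter} holds on half-spaces.
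\end{remark}

\subsection{Deadlock-Free Filters}

Two filters will match the lower bounds. The first is the Euclidean filter
\begin{equation}\label{eq:euclid}
u=\argmin\bigl\{\|u-w\|^2:\ G_h^\top u\ge-b_\alpha h\bigr\},\qquad b_\alpha>0,
\end{equation}
which uses no side signals. The second is designed for the \emph{spectral laws}
\begin{equation}\label{eq:spectral}
w=-q(H)G,\qquad c_q:=\frac{\max q}{\min q},
\end{equation}
where $q:[m_2,M_2]\to(0,\infty)$ is continuous. These include the gradient, Newton, and regularized Newton laws.

For a spectral law and $G\ne0$, put $f=-w$ and $g=\|f\|^2G/(f^\top G)$. Then $g$ is a positive multiple of $G$ and $g-f\perp f$. By \eqref{eq:kant}, $\|g-f\|\le\|f\|\tan\varphi(c_q)$. The side signals describe $g-f$.
\begin{itemize}
\item In any dimension, send $s=g-f\in\R^n$.
\item For $n\in\{2,4,8\}$, let $J_1,\dots,J_{n-1}$ be left multiplication by the imaginary units of the complex numbers, quaternions, or octonions. The vectors $J_if/\|f\|$ form an orthonormal basis of $f^\perp$. Send the $n-1$ coordinates of $g-f$ in this basis.
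\end{itemize}
In both cases $s$ extends continuously by $s=0$ at $G=0$. The filter recovers $g$, discarding any component of $s$ along $f$ in the first case. It then forms the BFGS matrix
\[
W=I+\frac{gg^\top-ff^\top}{\|f\|^2},
\]
with $W=I$ if $f=0$. Because $g^\top f=\|f\|^2$, this matrix is positive definite and $Wf=g$. Following the principle of projecting in the metric that defines the search direction (see \cite{GB}), set
\begin{equation}\label{eq:weighted}
u=\argmin\bigl\{(u-w)^\top W(u-w):\ G_h^\top u\ge-b_\alpha h,\ -\bar v\le u\le\bar v\bigr\},
\end{equation}
where $\bar v$ is a vector of positive rate bounds.

Both programs are strictly convex and strictly feasible for unit normals, so their solutions depend continuously on the data. They return $w$ whenever $w$ is feasible, and the barrier constraint plays no role when $h$ is large. Thus both satisfy Assumption~\ref{as:filter}. Both keep the safe set invariant, since $\dot h\ge-b_\alpha h$.

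\begin{proposition}\label{prop:achieve}
{\bf(i)} Suppose that $w\ne0$ and $\angle(-w,G)\le\psi$ whenever $G\ne0$. Then the filter \eqref{eq:euclid} is deadlock-free. For each admissible pair and safe initial point, the solutions converge to $\theta^*$ if $b_\alpha$ is large enough.

{\bf(ii)} For every spectral law, the filter \eqref{eq:weighted} is deadlock-free. All solutions starting in the safe set converge to $\theta^*$, for every $b_\alpha$ and $\bar v$.
\end{proposition}

\begin{proof}
(i) By \eqref{eq:basic}, $x^\top w\le0$. The solution is $u=w+\lambda G_h$ with $\lambda\ge0$. At a deadlock $\lambda>0$, so the constraint is active and $h=0$. Then \eqref{eq:concave} gives $x^\top w=-\lambda G_h^\top x\ge\lambda h^*>0$, a contradiction.

Let $B$ be a closed ball centered at $\theta^*$ with the initial point in its interior, and let $b_\alpha h^*\ge2\max_B\|G_h\|\|w\|$. In $B$, $\lambda>0$ implies $h<h^*/2$, and hence $G_h^\top x\le-h^*/2$. It follows that $x^\top u\le0$, so the solution stays in $B$. Choose $\epsilon>0$ with $\epsilon\max_B\|G\|\|G_h\|\le h^*/2$. Then
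\[
\frac{d}{dt}\Bigl(\tfrac12\|x\|^2+\epsilon L\Bigr)\le\epsilon G^\top w\le-\epsilon\cos\psi\,\|G\|\|w\|,
\]
which is negative for $x\ne0$. Convergence follows.

(ii) On the safe set, the input $0$ is feasible. Optimality then gives $u^\top Wu\le u^\top Ww=-g^\top u$, so $\dot L<0$ whenever $u\ne0$. For $x\ne0$ and small $\epsilon>0$, the input $-\epsilon x$ is strictly feasible by \eqref{eq:concave}. The gradient of the cost at $0$ is $2g$, and $g^\top x>0$, so $0$ is not optimal. Strict feasibility makes $u$ continuous away from $\theta^*$, and $u=w$ near $\theta^*$. Thus $\dot L$ is continuous and negative on the safe set minus $\theta^*$. The sublevel sets of $L$ are compact, and convergence follows.
\end{proof}

\subsection{The Number of Side Signals}

Consider a spectral law, and define
\begin{equation}
c_0:=\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^2,\qquad\text{so that}\qquad\varphi(c_0)=\psi.
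\end{equation}
If $c_q\le c_0$, then \eqref{eq:kant} gives $\angle(-w,G)\le\psi$. By Proposition~\ref{prop:achieve}(i), no side signal is needed.

Suppose now that $c_q>c_0$ and that some design with $r$ side signals is deadlock-free. Choose $\lambda_1,\lambda_2\in(m_2,M_2)$ with $c:=q(\lambda_1)/q(\lambda_2)>c_0$. For each orthonormal pair $(f,e)$, take $v$ as in \eqref{eq:turn} and put
\[
H(f,e):=\lambda_1I+(\lambda_2-\lambda_1)vv^\top,\qquad
G(f,e):=q\bigl(H(f,e)\bigr)^{-1}f=\frac{T_c(v)f}{q(\lambda_1)}.
\]
These data produce the nominal input $-f$, whatever $e$ is. By \eqref{eq:turn},
\[
\angle\bigl(G(f,e),G(f,-e)\bigr)=2\varphi(c)>2\psi.
\]
Let $s(f,e)$ denote the corresponding side signals. Proposition~\ref{prop:collision} forces $s(f,e)\ne s(f,-e)$ for every pair $(f,e)$. For fixed $f$, the vector $e$ ranges over a sphere of dimension $n-2$, so (T1) gives $r\ge n-1$.

It remains to examine $r=n-1$ for $n\ge3$. The map
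\[
\Sigma(f,e):=\frac{s(f,e)-s(f,-e)}{\|s(f,e)-s(f,-e)\|}\in\Sph^{n-2}
\]
is continuous in $(f,e)$ and odd in $e$. Every unit vector can be written as $\cos\vartheta\,f+\sin\vartheta\,e$ with $\vartheta\in[0,\pi]$ and $e$ a unit vector orthogonal to $f$. Define
\begin{equation}
\Psi:\Sph^{n-1}\times\Sph^{n-1}\to\Sph^{n-1},\qquad
\Psi(f,\cos\vartheta\,f+\sin\vartheta\,e):=\bigl(\cos\vartheta,\ \sin\vartheta\,\Sigma(f,e)\bigr).
\end{equation}
The vector $e$ is ambiguous only when $\sin\vartheta=0$, so $\Psi$ is well defined and continuous. Let $d_1$ and $d_2$ be its degrees in the two arguments.

Negating the second argument replaces $(\vartheta,e)$ by $(\pi-\vartheta,-e)$, which negates $\Psi$. By (T1), $d_2$ is odd. The restriction of $\Psi$ to the diagonal has degree $d_1+d_2$, and it is the constant map $\Psi(f,f)=(1,0)$. Hence $d_1=-d_2$, and $d_1d_2$ is odd. By (T2), $n\in\{4,8\}$.

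Proposition~\ref{prop:achieve}(ii) supplies designs that meet these lower bounds. For the Newton law $c_q=\kappa$, and $\kappa\le c_0$ is equivalent to $\kappa\le\kappa_0$. This proves the first main result.

\begin{theorem}\label{thm:signals}
Consider the loop \eqref{eq:loop} under Assumptions~\ref{as:l}--\ref{as:filter}, with a spectral law \eqref{eq:spectral}. The least number of continuous side signals for which a deadlock-free filter exists is
\[
r_{\min}=
\begin{cases}
0,&c_q\le c_0,\\
n-1,&c_q>c_0\text{ and }n\in\{2,4,8\},\\
n,&c_q>c_0\text{ and }n\notin\{2,4,8\}.
\end{cases}
\]
For the Newton law, the first case holds exactly when $\kappa\le3+2\sqrt2$. With fewer than $r_{\min}$ signals, every filter has a deadlock for some smooth objective and some half-space that contains the optimizer in its interior.
\end{theorem}

\begin{remark}
Partial information does not move the threshold. For $n=3$, no filter with two side signals is deadlock-free for the Newton law at any $\kappa$ at which the plain Euclidean filter fails. With three signals, the filter \eqref{eq:weighted} works for every $\kappa$.
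\end{remark}

\subsection{Nonlinear Nominal Laws}

When side signals are unavailable, one may instead give up part of the Newton correction. To measure what is kept, a nominal law is said to have \emph{spread} at most $\chi\ge1$ if, for each $H\in\cH$, there is $k_H>0$ such that
\begin{equation}\label{eq:sector}
\|w(Hx,H)+k_Hx\|\le\frac{\chi-1}{\chi+1}\,k_H\|x\|\qquad\text{for all }x\in\R^n.
\end{equation}
This is a sector condition on quadratic maps. For a spectral law, the spread is the worst ratio of the fastest to the slowest closed-loop rate. It equals $1$ for the Newton law and $\kappa$ for the gradient law. In general, \eqref{eq:sector} keeps $w$ within the angle $\varphi(\chi)$ of the straight line to the optimizer.

Let $\kappa>\kappa_0$, and define
\begin{equation}
\chi_0:=\frac{(\kappa-1)^2}{4\kappa}=\cot^2\psi>1,\qquad\text{so that}\qquad\varphi(\chi_0)=\frac\pi2-2\psi.
\end{equation}
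Suppose that $r\le n-2$ and that \eqref{eq:sector} holds with $\chi<\chi_0$. Put $\beta=\varphi(\chi)<\pi/2-2\psi$. On the compact set $\{\|x\|=1\}\times\cH$, the function $\|w(Hx,H)\|$ is continuous and positive. By \eqref{eq:sector}, the numbers $k_H$ are then bounded above and away from zero. Hence there are $C_1,C_2>0$ with
\begin{equation}\label{eq:size}
C_1\|x\|\le\|w(Hx,H)\|\le C_2\|x\|\qquad\text{for all }x\in\R^n,\ H\in\cH.
\end{equation}
Choose $m_2<\lambda_1<\lambda_2<M_2$ so close to the endpoints that $c=\lambda_2/\lambda_1$ satisfies
\begin{equation}\label{eq:room}
\beta+2\tau(c)+\psi<\frac\pi2.
\end{equation}
Put $\rho=\pi/2-\tau(c)-\beta$, fix a unit vector $f$, and fix $\bar\eta$ with $\exp(2\bar\eta)>C_2/C_1$. The set
\[
\mathcal D:=\bigl\{(\eta,y_1,y_2)\in\R\times f^\perp\times f^\perp:\ |\eta|\le\bar\eta,\ \|y_1\|\le1+\tan\beta,\ \|y_2\|\le\tan\rho\bigr\}
\]
is a centrally symmetric convex body of dimension $2n-1$. To each of its points assign
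\[
x=\exp(\eta)(f+y_1),\qquad v=\frac{f+y_2}{\|f+y_2\|},\qquad H=\lambda_1T_c(v),\qquad G=Hx.
\]
The message is then a continuous map from $\partial\mathcal D\cong\Sph^{2n-2}$ to $\R^{n+r}$, and $n+r\le2n-2$. By (T1), two points $\pm(\eta,y_1,y_2)\in\partial\mathcal D$ produce the same message. Their data are marked by the subscripts $\pm$.

Since $\|x_+\|/\|x_-\|=\exp(2\eta)$, the bounds \eqref{eq:size} give $|\eta|<\bar\eta$. Both $x_+$ and $x_-$ lie within the angle $\beta$ of the same vector $-w$. Therefore $2\arctan\|y_1\|=\angle(x_+,x_-)\le2\beta$, that is, $\|y_1\|\le\tan\beta$. The point lies on $\partial\mathcal D$, so necessarily $\|y_2\|=\tan\rho$.

It follows that $\angle(v_+,v_-)=2\rho$ and $\angle(x_\pm,v_\pm)\le\beta+\rho=\pi/2-\tau(c)$. By \eqref{eq:focus} and \eqref{eq:room},
\[
\angle(G_+,G_-)\ge2\rho-2\tau(c)=\pi-4\tau(c)-2\beta>2\psi.
\]
Proposition~\ref{prop:collision} now yields a deadlock for every filter.

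The value $\chi_0$ is attained. Let $\Pi_G$ be the Euclidean projection onto the closed circular cone of half-angle $\psi$ around $G$, and consider the clipped Newton law
\begin{equation}\label{eq:clipped}
w=-k\,\Pi_G\bigl(H^{-1}G\bigr),\qquad w=0\ \text{ for }G=0.
\end{equation}
This law is continuous. By \eqref{eq:kant}, the vector $x=H^{-1}G$ lies outside the cone by an angle of at most $\varphi(\kappa)-\psi=\varphi(\chi_0)$. Hence $\|\Pi_Gx-x\|\le\|x\|\sin\varphi(\chi_0)$, which is \eqref{eq:sector} with $\chi=\chi_0$ and $k_H=k$. Moreover, Proposition~\ref{prop:achieve}(i) applies. For $\kappa\le\kappa_0$, the law \eqref{eq:clipped} is the Newton law itself. The second main result follows.

\begin{theorem}\label{thm:spread}
Consider the loop \eqref{eq:loop} under Assumptions~\ref{as:l}--\ref{as:filter}, with $0\le r\le n-2$. Over all continuous nominal laws, continuous side signals, and filters that form a deadlock-free design, the smallest spread is
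\[
\max\left\{1,\ \frac{(\kappa-1)^2}{4\kappa}\right\}.
\]
It is attained, without side signals, by the law \eqref{eq:clipped} and the Euclidean filter \eqref{eq:euclid}.
\end{theorem}

\begin{remark}
Spectral laws gain even less. Their spread is at least $M_2q(M_2)/(m_2q(m_2))\ge\kappa/c_q$, and Theorem~\ref{thm:signals} requires $c_q\le c_0$ when $r\le n-2$. For $\kappa>\kappa_0$, the optimum is therefore $\kappa/c_0\ge\kappa-4\sqrt\kappa$, attained by $q(\lambda)=k/\min\{\lambda,c_0m_2\}$. At $\kappa=100$, the best spread is about $66.9$ for spectral laws and $24.5$ for arbitrary laws, against $1$ for the unfiltered Newton law.
\end{remark}

\section{Delayed Safe Newton-Based ES}\label{sec:sanes}

The SANES QP receives the whole gradient, so Theorem~\ref{thm:signals} does not apply to it. It uses the gradient only in a relaxed constraint, however, and the same threshold reappears.

\subsection{The SANES Quadratic Program}

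As in the numerical example of \cite{GO}, take the Newton gain $kI$ and the linear functions $\alpha(z)=b_\alpha z$ and $\gamma(z)=b_\gamma z$. The center evolves by $\dot{\hat\theta}=u$, where $(u,\delta)$ solves
\begin{equation}\label{eq:QP}
\begin{aligned}
\min_{u,\ \delta\ge0}\quad&\tfrac12\|u+k\Gamma^\pred G^\pred\|^2+\tfrac12m\delta^2\\
\text{s.t.}\quad&(G^\pred)^\top u\le-b_\gamma\|G^\pred\|^2-c_{\rm clf}+\delta,\\
&(G_h^\pred)^\top u\ge-b_\alpha h^\pred+c_{\rm cbf},\\
&-\bar v\le u+\dot S\le\bar v.
\end{aligned}
\end{equation}
Here $k,m,b_\alpha,b_\gamma>0$ and $a_i\omega_i<\bar v_i$. In the notation of \cite{GO}, the margins are $c_{\rm clf}=\varepsilon_{\rm clf}-\mu_{\rm clf}$ and $c_{\rm cbf}=\varepsilon_{\rm cbf}+\mu_{\rm cbf}$. The quantities $G^\pred$, $\Gamma^\pred$, $h^\pred$, and $G_h^\pred$ are predictions of $G$, $H^{-1}$, $h$, and $G_h$ at $\hat\theta(t)$, and now $x=\hat\theta-\theta^*$. The delay enters only through the prediction errors, whose bounds are hypotheses here, as they are in \cite[Thm.~3]{GO}. The \emph{ideal QP} has exact data, zero margins, and $S=0$.

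The upper bounds concern trajectories with the following properties.

\begin{assumption}\label{as:traj}
From some time on, $\hat\theta$ stays in a compact convex set $\Theta\ni\theta^*$, the QP is feasible, its rate bounds are inactive, and $\|u\|\le\bar U$. The matrix $\Gamma^\pred$ is symmetric with spectrum in $[1/M_2,1/m_2]$, and
\[
\|G^\pred-G\|\le\varepsilon_G,\qquad|h^\pred-h|\le\varepsilon_h,\qquad\|G_h^\pred-G_h\|\le\varepsilon_{G_h}.
\]
With $M_{h,1}=\max_\Theta\|G_h\|$, the barrier gain satisfies
\begin{equation}\label{eq:gain}
b_\alpha\bigl(h^*-\varepsilon_h-\varepsilon_{G_h}\operatorname{diam}\Theta\bigr)\ge c_{\rm cbf}+(M_{h,1}+\varepsilon_{G_h})\bar U.
\end{equation}
\end{assumption}

The results are expressed in terms of
\begin{equation}
\sigma:=1-\frac2{\sqrt\kappa}-\frac1\kappa,\qquad
R:=\sqrt{\frac{k\max\{\sigma,0\}}{m\,b_\gamma\,m_2^3}}.
\end{equation}
The number $\sigma$ lies in $(-2,1)$ and has the sign of $\kappa-\kappa_0$.

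\subsection{Practical Stability Analysis}

With inactive rate bounds, the optimality conditions of \eqref{eq:QP} give
\begin{equation}\label{eq:KKT}
u=-k\Gamma^\pred G^\pred-m\delta G^\pred+\lambda G_h^\pred,\qquad\lambda\ge0.
\end{equation}
If $\lambda>0$, the barrier constraint is active, and \eqref{eq:gain} yields $h\le h^*-\varepsilon_{G_h}\operatorname{diam}\Theta$. By \eqref{eq:concave}, $x^\top G_h^\pred\le0$. In all cases, therefore,
\begin{equation}\label{eq:radial}
x^\top u\le-k\,x^\top\Gamma^\pred G^\pred-m\delta\,x^\top G^\pred.
\end{equation}
The matrix $\Gamma^\pred$ differs from $\frac{\kappa+1}{2M_2}I$ by at most $\frac{\kappa-1}{2M_2}$ in norm. Also, $x^\top G\ge\frac{2\sqrt\kappa}{\kappa+1}\|x\|\|G\|$ by \eqref{eq:basic}. Hence
\begin{equation}\label{eq:key}
-x^\top\Gamma^\pred G\le\frac{\kappa-1-2\sqrt\kappa}{2M_2}\|x\|\|G\|=\frac{\sigma}{2m_2}\|x\|\|G\|.
\end{equation}

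First let $\sigma<0$. Whenever $\|x\|>\varepsilon_G/m_2$, one has $x^\top G^\pred\ge0$. Then \eqref{eq:radial}, \eqref{eq:key}, and $\|G\|\ge m_2\|x\|$ give
\[
\frac{d}{dt}\|x\|\le-\frac{k|\sigma|}2\|x\|+\frac{k\varepsilon_G}{m_2}.
\]
Since $|\sigma|<2$, it follows that
\begin{equation}\label{eq:below}
\limsup_{t\to\infty}\|x(t)\|\le\frac{2\varepsilon_G}{|\sigma|m_2}.
\end{equation}

Now let $\sigma\ge0$, and consider the ideal QP. The relaxation may make $L$ grow, but by \eqref{eq:radial} it also pulls $x$ toward the origin. The two effects cancel in
\[
V:=L+\frac{\log\|x\|}{m\,m_2},
\]
where $V=-\infty$ at $x=0$. The CLF constraint gives $\dot L\le\delta-b_\gamma\|G\|^2$. Together with \eqref{eq:radial}, \eqref{eq:key}, and $x^\top G\ge m_2\|x\|^2$, this yields
\begin{equation}\label{eq:Vdot}
\dot V\le-b_\gamma\|G\|^2+\frac{k\sigma\|G\|}{2m\,m_2^2\|x\|}
=-b_\gamma\frac{\|G\|}{\|x\|}\Bigl(\|G\|\|x\|-\frac{m_2R^2}2\Bigr).
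\end{equation}
Fix $\varrho>R$, and put $V_\varrho=m_2\varrho^2/2+(\log\varrho)/(m\,m_2)$. If $\|G\|\|x\|\le m_2\varrho^2/2$, then \eqref{eq:basic} gives $L\le m_2\varrho^2/2$ and $\|x\|\le\varrho$, so $V\le V_\varrho$. Consequently, \eqref{eq:Vdot} implies
\[
\dot V\le-\tfrac12b_\gamma m_2^2(\varrho^2-R^2)\qquad\text{whenever }V>V_\varrho.
\]
After a finite time $V\le V_\varrho$, and $L\ge m_2\|x\|^2/2$ then forces $\|x\|\le\varrho$. Letting $\varrho\downarrow R$ gives
\begin{equation}\label{eq:above}
\limsup_{t\to\infty}\|x(t)\|\le R.
\end{equation}

\subsection{A Stable Deadlock on a Half-Space}

Let $\kappa>\kappa_0$ and fix a plane $E\subset\R^n$. The matrices $A$ and $H$ chosen below leave $E$ invariant and equal $\bar\lambda I$ on $E^\perp$, where $\bar\lambda=(m_2+M_2)/2$.

Let $A$ have the eigenvalues $m_2$ and $M_2$ on $E$, and choose a unit vector $d\in E$ with $\|Ad\|=\sqrt{\kappa_0}\,m_2$. The Cayley--Hamilton identity on $E$ gives
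\[
d^\top Ad=m_2\frac{\kappa_0+\kappa}{1+\kappa},\qquad\text{so}\qquad
\|Ad\|^2\,d^\top Ad\le\frac{2\kappa_0^2}{1+\kappa_0}m_2^3<10\,m_2^3.
\]
Let $Q$ be the reflection of $E$ that sends $Ad/\|Ad\|$ to $-d$. Define $H$ on $E$ by $H^{-1}=\frac{\kappa+1}{2M_2}I+\frac{\kappa-1}{2M_2}Q$, so that its eigenvalues there are $m_2$ and $M_2$. Using $\sqrt{\kappa_0}=1+\sqrt2$ and $\kappa_0\le2\sqrt\kappa+1$, one finds
\[
-d^\top H^{-1}Ad=\frac{(\kappa-1)\sqrt{\kappa_0}-\kappa_0-\kappa}{2\kappa}=\frac{\kappa-\kappa_0}{\sqrt2\,\kappa}\ge\frac\sigma{\sqrt2}.
\]
Put $x=\varrho d$ with $\varrho=0.26R$, put $G=Ax$, and define
\begin{equation}\label{eq:F}
F(G):=kH^{-1}G+m\,b_\gamma\|G\|^2G.
\end{equation}
The two preceding estimates give
\begin{equation}\label{eq:neg}
x^\top F(G)\le k\sigma\varrho^2\Bigl(-\frac1{\sqrt2}+\frac{10\varrho^2}{R^2}\Bigr)<0.
\end{equation}
Now move $A$ and $H$ slightly toward $\bar\lambda I$, keeping $x$ fixed and $G=Ax$. Both matrices then lie in $\cH^\circ$, and $x^\top F(G)<0$ still holds. Define $\ell$ by \eqref{eq:glue}, and put
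\[
\nu=\frac{F(G)}{\|F(G)\|},\qquad h(\theta)=\nu^\top(\theta-\theta_0).
\]
The pair is admissible because $h^*=-\nu^\top x>0$. At $\theta_0$, the values $u=0$, $\delta=b_\gamma\|G\|^2$, and $\lambda=\|F(G)\|$ satisfy the optimality conditions of the ideal QP. Thus $\theta_0$ is a deadlock, and $\delta\ge b_\gamma m_2^2R^2/16$ there. The constant solution satisfies Assumption~\ref{as:traj} with $\bar U=0$.

The CLF and barrier constraints have positive multipliers and independent gradients in $(u,\delta)$. They therefore remain active near $\theta_0$, where the solution depends smoothly on the data. In particular $\dot h=-b_\alpha h$, so the linearization has the eigenvalue $-b_\alpha$ and leaves the wall $\nu^\perp$ invariant. Let $P=I-\nu\nu^\top$. On the wall, eliminating $\delta=G^\top u+b_\gamma\|G\|^2$ from \eqref{eq:KKT} gives
\[
\bigl(I+mPGG^\top P\bigr)u=-PF(G),\qquad G=G(\theta).
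\]
The right-hand side vanishes at $\theta_0$. With $\mu=m\,b_\gamma\|G\|^2$, the Jacobian on the wall is therefore
\[
-\bigl(I+mPGG^\top P\bigr)^{-1}P\bigl(kI+\mu H+2m\,b_\gamma GG^\top H\bigr).
\]
On $E^\perp$ it equals $-(k+\mu\bar\lambda)I$. The remaining direction is spanned by a unit vector $e\in E$ orthogonal to $\nu$, with eigenvalue
\begin{equation}\label{eq:eig}
-\frac{k+\mu\,e^\top He+2m\,b_\gamma(e^\top G)(e^\top HG)}{1+m(e^\top G)^2}.
\end{equation}
Let $\lambda_1,\lambda_2$ be the eigenvalues of $H$ on $E$, so that $H=(\lambda_1+\lambda_2)I-\lambda_1\lambda_2H^{-1}$ there. The relation $e^\top F(G)=0$ reads $k\,e^\top H^{-1}G=-\mu\,e^\top G$. Hence
\[
e^\top HG=\Bigl(\lambda_1+\lambda_2+\frac{\lambda_1\lambda_2\mu}k\Bigr)e^\top G.
\]
The product $(e^\top G)(e^\top HG)$ is thus nonnegative, and \eqref{eq:eig} is negative. The deadlock is exponentially stable.

Finally, let $\mathcal N$ be a small sublevel set of a quadratic Lyapunov function for the linearization. It can be chosen so that, on $\mathcal N$, the map $\ell$ is quadratic, $\|\hat\theta-\theta^*\|>R/4$, and $|u_i|<\bar v_i-a_i\omega_i$. The ideal vector field points strictly inward on $\partial\mathcal N$. By continuity of the QP solution and compactness, there is $\varepsilon_0>0$ such that the same is true for \eqref{eq:QP} whenever the four prediction errors, $|c_{\rm clf}|$, and $|c_{\rm cbf}|$ are at most $\varepsilon_0$. The number $\varepsilon_0$ does not involve $D$.

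Together with \eqref{eq:below} and \eqref{eq:above}, this construction proves the third main result.

\begin{theorem}\label{thm:sanes}
Consider the QP \eqref{eq:QP} under Assumptions~\ref{as:l} and~\ref{as:h}, with arbitrary positive $k$, $m$, $b_\alpha$, $b_\gamma$, and $\bar v$.
\begin{enumerate}
\item[\bf(i)] If $\kappa<3+2\sqrt2$, every trajectory satisfying Assumption~\ref{as:traj} obeys
\[
\limsup_{t\to\infty}\|\theta(t)-\theta^*\|\le\frac{2\varepsilon_G}{|\sigma|m_2}+\|a\|.
\]
\item[\bf(ii)] For every $\kappa$, every trajectory of the ideal QP satisfying Assumption~\ref{as:traj} obeys
\[
\limsup_{t\to\infty}\|\theta(t)-\theta^*\|\le R.
\]
\item[\bf(iii)] If $\kappa>3+2\sqrt2$, there is an admissible pair with affine $h$ for which the ideal QP has an exponentially stable deadlock at distance greater than $R/4$ from $\theta^*$. At this point Assumption~\ref{as:traj} holds and $\delta\ge k\sigma/(16\,m\,m_2)$. For every delay $D$, a neighborhood of the deadlock is forward invariant for $\hat\theta$ under \eqref{eq:QP}, provided that the prediction errors and margins are below a threshold independent of $D$.
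\end{enumerate}
\end{theorem}

\begin{remark}
Part (iii) does not contradict \eqref{eq:GO}. It shows that, above the threshold, $\bar\delta$ cannot be made small by refining the estimates or the predictor. On $\mathcal N$ the objective is quadratic and the barrier is affine, so the Taylor expansions behind the predictors of \cite{GO} have no remainder for any $D$. By parts (ii) and (iii), increasing the penalty $m$ reduces the worst-case error at the rate $m^{-1/2}$ and no faster.
\end{remark}

\section{A Case Study: A Straight Wall}\label{sec:case}

The phenomenon does not require the cutoff in \eqref{eq:glue}. Consider
\[
\ell(\theta)=\frac1{10}\Bigl[\frac12(\theta_2-4\theta_1)^2+\frac12\theta_1^2+\frac14\theta_1^4\Bigr],\qquad
h(\theta)=1+\theta_1-2\theta_2.
\]
The objective is strongly convex, with bounded Hessian on every ball. The optimizer is $\theta^*=0$, and $h^*=1$. The ideal QP is used with the values $k=0.05$, $b_\alpha=2$, $b_\gamma=10^{-4}$, and $\bar v=[10~~10]^\top$ from \cite{GO}. The penalty, which is not reported there, is set to $m=1$.

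With $y=\theta_2-4\theta_1$ and $\rho=(1+\theta_1^2)/(1+3\theta_1^2)$,
\[
G=\frac1{10}\begin{bmatrix}\theta_1+\theta_1^3-4y\\y\end{bmatrix},\qquad
H^{-1}G=\begin{bmatrix}\rho\theta_1\\y+4\rho\theta_1\end{bmatrix}.
\]
Consider the segment of the wall on which $3\le\theta_1\le4$. There $G_h^\top G>0$ and $G_h^\top H^{-1}G=7(1-\rho)\theta_1-1>0$. By \eqref{eq:KKT}, the barrier constraint has a positive multiplier. Comparison of the cost with its value at $u=0$ shows that the rate bounds are inactive. The velocity is therefore a multiple of the tangent $e=[2~~1]^\top$. After $\delta$ is eliminated, the cost is strictly convex in $u$ and has gradient $F(G)$ at $u=0$, with $F$ as in \eqref{eq:F}. The multiple thus has the sign of $-e^\top F(G)$. At the endpoints the values are as follows.
\[
\begin{array}{c|c|c|c}
\theta&G&e^\top H^{-1}G&e^\top F(G)\\\hline
(3,\ 2)&(7,\ -1)&-25/7&-0.113\ldots\\
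(4,\ 2.5)&(12.2,\ -1.35)&-507/98&+0.088\ldots
\end{array}
\]
The velocity points into the segment at both ends. Since $\dot h=-2h$ nearby, the strip $\{3\le\theta_1\le4,\ 0\le h\le\epsilon\}$ is forward invariant for small $\epsilon>0$. No trajectory starting in it comes within distance $3$ of the optimizer. At $(3,2)$, the controller even moves away from the optimizer and increases the objective.

For this planar problem, the filter \eqref{eq:weighted} needs a single side signal, and it brings every safe initial point to $\theta^*$. This follows from Proposition~\ref{prop:achieve}(ii), whose proof uses the Hessian bounds only on a sublevel set of $\ell$.

\section{Conclusion}\label{sec:concl}

For convex safe sets with a strictly safe optimizer, the Newton law can be filtered without further knowledge of the objective exactly when $\kappa\le3+2\sqrt2$. Beyond that value, a memoryless filter that is continuous in the barrier data needs $n$ continuous side signals to exclude deadlock, or $n-1$ in dimensions $2$, $4$, and $8$. With at most $n-2$ signals, the nominal law must accept a spread of $(\kappa-1)^2/(4\kappa)$. Under the stated gain and rate conditions, the same threshold decides whether the relaxed SANES QP converges exactly when its data are exact.

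Three questions remain open. Filters with memory are not covered. The deadlocks of a general filter are shown to exist, but they are shown to attract only for the SANES QP. Finally, the best spread of a non-spectral law with exactly $n-1$ side signals is not determined for $\kappa>3+2\sqrt2$ and $n\notin\{2,4,8\}$.

\begin{thebibliography}{99}\small

\bibitem{Adams} J.~F. Adams. On the non-existence of elements of Hopf invariant one. \emph{Ann. of Math.}, 72:20--104, 1960.

\bibitem{AC} A.~Allibhoy and J.~Cort\'es. Control-barrier-function-based design of gradient flows for constrained nonlinear programming. \emph{IEEE Trans. Automat. Control}, 69(6), 2024.

\bibitem{Ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada. Control barrier function based quadratic programs for safety critical systems. \emph{IEEE Trans. Automat. Control}, 62(8):3861--3876, 2017.

\bibitem{Bert} D.~P. Bertsekas. Projected Newton methods for optimization problems with simple constraints. \emph{SIAM J. Control Optim.}, 20(2):221--246, 1982.

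\bibitem{CMCD} Y.~Chen, P.~Mestres, J.~Cort\'es, and E.~Dall'Anese. Independence of closed-loop equilibria and stability from the choice of control barrier function for a given safe set. arXiv:2409.06808.

\bibitem{SA} M.~de~Sa and A.~D. Ames. Topological obstructions to the existence of control barrier functions. arXiv:2603.18422, 2026.

\bibitem{DHM} R.~A. DeVore, R.~Howard, and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63:469--478, 1989.

\bibitem{FTY} M.~Farber, S.~Tabachnikov, and S.~Yuzvinsky. Topological robotics: motion planning in projective spaces. \emph{Int. Math. Res. Not.}, 2003(34):1853--1870, 2003.

\bibitem{GB} E.~M. Gafni and D.~P. Bertsekas. Two-metric projection methods for constrained optimization. \emph{SIAM J. Control Optim.}, 22(6):936--964, 1984.

\bibitem{GKN} A.~Ghaffari, M.~Krsti\'c, and D.~Ne\v{s}i\'c. Multivariable Newton-based extremum seeking. \emph{Automatica}, 48(8):1759--1767, 2012.

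\bibitem{GO} A.~Ghaffari and T.~R. Oliveira. Safe Newton-based extremum seeking for static maps with delayed output measurements. arXiv:2609.15537, 2026.

\bibitem{Hatcher} A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.

\bibitem{KR} D.~E. Koditschek and E.~Rimon. Robot navigation functions on manifolds with boundary. \emph{Adv. Appl. Math.}, 11:412--442, 1990.

\bibitem{KK} M.~D. Kvalheim and D.~E. Koditschek. Necessary conditions for feedback stabilization and safety. arXiv:2106.00215.

\bibitem{MCDC} P.~Mestres, Y.~Chen, E.~Dall'Anese, and J.~Cort\'es. Control barrier function-based safety filters: characterization of undesired equilibria, unbounded trajectories, and limit cycles. arXiv:2501.09289, 2025.

\bibitem{MMA} P.~Mestres, S.~S. Mousavi, and A.~D. Ames. Dynamical properties of safety filters for linear systems and affine control barrier functions. arXiv:2603.17401, 2026.

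\bibitem{MR} K.~Mount and S.~Reiter. The informational size of message spaces. \emph{J. Econom. Theory}, 8:161--192, 1974.

\bibitem{OKT} T.~R. Oliveira, M.~Krsti\'c, and D.~Tsubakino. Extremum seeking for static maps with delays. \emph{IEEE Trans. Automat. Control}, 62(4):1911--1926, 2017.

\bibitem{RAT} M.~F. Reis, A.~P. Aguiar, and P.~Tabuada. Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria. \emph{IEEE Control Syst. Lett.}, 5(2):731--736, 2021.

\bibitem{SE} N.~E. Steenrod and D.~B.~A. Epstein. \emph{Cohomology Operations}. Princeton University Press, 1962.

\bibitem{Strang} W.~G. Strang. Eigenvalues of Jordan products. \emph{Amer. Math. Monthly}, 69:37--40, 1962.

\bibitem{WKS} A.~Williams, M.~Krsti\'c, and A.~Scheinker. Practical safe extremum seeking with assignable rate of attractivity to the safe set. arXiv:2404.08842, 2024.

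\end{thebibliography}

\end{document}
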